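# Look-ahead particle filters under strong mixing: one power of $N$ per observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case value of look-ahead for particle estimation of the likelihood of a hidden Markov model, assuming two-sided bounds on the transition density and on likelihood ratios. For the twisted particle filter with $N$ particles and $\ell$ observations of look-ahead, Whiteley and Lee bounded the variance growth rate by a quantity of order $\rho^\ell/N$, with $\rho<1$. We show that the minimax rate among all properly weighted $N$-particle algorithms is $(\Theta(1)/N)^{\ell+1}$. The upper bound needs no smoothness and holds for every observation sequence. The algorithm attaining it is idealized: it evaluates look-ahead integrals exactly and draws of order $N^{\ell+1}$ temporary candidates per step. The lower bound holds for correctly specified models built from Hadamard matrices. The same exponent governs procedures that do not use particles. Given a sliding window of $\ell$ observations and free random numbers, the worst-case memory needed to estimate the log-likelihood of $n$ observations with bounded mean square error is $n^{1/(\ell+1)}$ bits, up to one logarithmic factor.

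## 1. Introduction

Consider a hidden Markov model (HMM) whose state $X_t$ takes values in $(\mathsf X,\mathcal X)$, with initial law $\mu_0$ and transition kernel $f$. Given the states, the observations $Y_t\in\mathsf Y$ are independent with densities $g(X_t,\cdot)$. For an observation sequence $\omega$, put
$$
G_t(x):=g(x,Y_t(\omega)),\qquad Q_t(x,dx'):=G_t(x)f(x,dx'),\qquad Q_{s,t}:=Q_s\cdots Q_{t-1},
$$
with $Q_{t,t}$ the identity. The marginal likelihood of $Y_{0:n-1}$ is $Z_n=\mu_0Q_{0,n}1$. Particle filters supply unbiased estimates $\widehat Z_n$ of it, and these drive particle Markov chain Monte Carlo [2]. Writing $\mathsf E^\omega$ for expectation over the randomness of the algorithm, we measure accuracy by
$$
\mathcal V_n^\omega:=\mathsf E^\omega[\widehat Z_n^2]/Z_n^2 .
$$

Whiteley and Lee [20] studied the growth rate $\Upsilon_N=\lim_n n^{-1}\log\mathcal V_n^\omega$ for a fixed number $N$ of particles. Under strong mixing, the bootstrap filter has $\Upsilon_N=O(1/N)$ [5]. They identified a change of measure, depending on the entire future of $\omega$, which makes the rate zero. If only the next $\ell$ observations are used, through the function
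$$
\psi_t:=Q_{t,t+\ell}1,
$$
their twisted particle filter satisfies ([20], Section 4.2)
$$
\Upsilon_N\le\log\Big[1+\frac{C\rho^\ell}{N-1}\Big]\qquad\text{for some }C<\infty,\ \rho<1. \tag{1.1}
$$

Future observations are also used in auxiliary filters [19], in look-ahead sampling [16], and in iterated, controlled and block versions of twisting [11, 14, 18]. In these methods they guide where the particles go, and the error remains on the Monte Carlo scale in $N$. Faster rates are known for quasi-Monte Carlo, ordered resampling and kernel herding [8, 9, 15]. Those rates rest on smoothness or finite dimension, and do not involve look-ahead. Our question is how small the right-hand side of (1.1) can be made by any algorithm with $N$ particles and look-ahead $\ell$, under the same mixing condition.

*Balanced sampling.* Suppose that $g(\cdot,y)$ varies by at most a factor $\beta$, and the transition density by at most a factor $\kappa$. Our first main result, Theorem 1, gives an algorithm with nonnegative weights for which
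$$
\mathcal V_n^\omega\le\Big[1+\beta\Big(\frac{3\kappa}{N}\Big)^{\ell+1}\Big]^n\qquad\text{for every }\omega\text{ and }n\ge\ell. \tag{1.2}
$$
Once $N>3\kappa$, each observation of look-ahead therefore gains a factor of order $1/N$, in place of the constant $\rho$. The particles are chosen to integrate exactly about $N/3$ functions, namely those of $X_t$ most correlated with $X_{t+\ell}$. The construction is idealized, and (1.2) concerns the number of particles carried from step to step. It makes no claim about running time (Section 5.2).

*Lower bounds.* Our second main result, Theorem 2, shows that (1.2) cannot be improved beyond its constants. For each $N$ there is a finite HMM with $\beta=\kappa=3$ and the following property. For every $\ell\ge1$ and every properly weighted algorithm with $N$ particles and look-ahead $\ell$,
$$
\liminf_{n\to\infty}\frac1n\log\mathcal V_n^\omega\ge\frac1{18}\Big(\frac1{192N}\Big)^{\ell+1}
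$$
for almost every $\omega$ generated by the model. Proposals, resampling schemes, changes of measure and dependence between particles are unrestricted, and weights may be negative. A single countable-state HMM works for all $N$ and $\ell$, at the cost of logarithmic factors.

*Memory.* One might suspect that this obstruction is caused by representing measures with atoms. Our third main result, Theorem 3, shows that the exponent persists for arbitrary procedures. Let a procedure see a sliding window of $\ell$ observations, have free access to random numbers, and carry $M$ bits between steps. To estimate $\log Z_n$ with mean square error at most one in every model with $\beta=\kappa=3$, it needs $M$ of order at least $n^{1/(\ell+1)}$. A particle filter succeeds with $M$ of order $n^{1/(\ell+1)}\log n$.

Section 2 defines the class of algorithms and proves the spectral estimate behind (1.2). Section 3 presents the algorithm, and Section 4 the example and the lower bounds. Section 5 compares the results with twisting and discusses cost. The proofs of Lemmas 2–3 and Theorems 1–3 are collected in the supplement at the end.

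## 2. Nonnegative kernels, weighted particles and canonical correlations

### 2.1. Notation and conventions

Throughout, $N\ge1$ and $\ell\ge1$. For a positive function $\varphi$, write $\operatorname{rat}(\varphi):=\sup\varphi/\inf\varphi$. When this is finite, every probability measure $\mu$ satisfies
$$
\operatorname{Var}_\mu(\varphi)\le\tfrac14\operatorname{rat}(\varphi)\,\mu(\varphi)^2. \tag{2.1}
$$
Indeed, if $a\le\varphi\le ca$, then integrating $(ca-\varphi)(\varphi-a)\ge0$ gives $\operatorname{Var}_\mu(\varphi)\le ca(\mu(\varphi)-a)\le c\mu(\varphi)^2/4$.

We use one hypothesis.

**(H)** There is a probability measure $\nu$ such that $f(x,dx')=m(x,x')\nu(dx')$. The functions $m$ and $g$ are jointly measurable and strictly positive, and for some constants $\beta,\kappa\ge1$,
$$
g(x,y)\le\beta g(x',y),\qquad m(x,z)\le\kappa\, m(x',z')\qquad\text{for all }x,x',z,z',y.
$$

When $\mathcal X$ is countably generated, (H) follows from hypothesis (H2) of [20], with $\kappa=\varepsilon_+/\varepsilon_-$. Under (H), $\operatorname{rat}(f\varphi)\le\kappa$ for every bounded positive $\varphi$. Hence
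$$
\operatorname{rat}(Q_{t,n}1)\le\beta\kappa,\qquad t\le n. \tag{2.2}
$$

### 2.2. Particle algorithms with look-ahead

Let $U_0,U_1,\ldots$ be independent random seeds, independent of the observations.

**Definition (of $\mathbb A_{N,\ell}$).** A member of $\mathbb A_{N,\ell}$ specifies, for each $t\ge0$, points $\zeta_t^1,\ldots,\zeta_t^N\in\mathsf X$ and real weights $w_t^1,\ldots,w_t^N$. These are measurable functions of $(U_{0:t},Y_{0:t+\ell-1})$. For every $\omega$, the weights are square-integrable, and $\gamma_t:=\sum_iw_t^i\delta_{\zeta_t^i}$ is *properly weighted*:
$$
\mathsf E^\omega[\gamma_0(\varphi)]=\mu_0(\varphi),\qquad \mathsf E^\omega[\gamma_t(\varphi)\mid U_{0:t-1}]=\gamma_{t-1}Q_{t-1}\varphi \tag{2.3}
$$
for all bounded measurable $\varphi$ and $t\ge1$. The likelihood estimate is $\widehat Z_n:=\gamma_{n-\ell}(\psi_{n-\ell})$, for $n\ge\ell$.

For fixed $n$, (2.3) makes
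$$
W_{-1}:=1,\qquad W_t:=\gamma_t(Q_{t,n}1)/Z_n,\quad 0\le t\le n-\ell, \tag{2.4}
$$
a martingale with final value $\widehat Z_n/Z_n$. In particular, $\widehat Z_n$ is unbiased.

**Remark 1.** The class contains the bootstrap filter with any unbiased resampling scheme. It contains auxiliary filters with square-integrable weights that respect the look-ahead. It also contains every change of measure from the class $\mathbb M$ of [20] whose transition into generation $t$ uses only $Y_{0:t+\ell-1}$. For these, $\gamma_t$ is the empirical measure multiplied by the running likelihood estimate.

**Remark 2.** The estimate used in [20] is $\gamma_n(1)$. Since $\widehat Z_n=\mathsf E^\omega[\gamma_n(1)\mid U_{0:n-\ell}]$, lower bounds on $\mathcal V_n^\omega$ apply to it too. For nonnegative weights, (2.2) shows that $\gamma_n(1)/Z_n$ and $\widehat Z_{n+\ell}/Z_{n+\ell}$ differ by a factor of at most $\beta\kappa$. The two estimates then have the same variance growth rate.

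### 2.3. Canonical correlations

At time $t$, the function we would like to integrate accurately is $Q_{t,n}1=Q_{t,t+\ell}\varphi$, where $\varphi=Q_{t+\ell,n}1$ is not yet known. The next lemma places all such functions close to one low-dimensional space. We prove it here because it is the source of the exponent in (1.2).

Fix points $\xi^1,\ldots,\xi^L\in\mathsf X$ and a strictly positive probability vector $\pi\in\mathbb R^L$. We treat the points as distinct, and identify a function on $\mathsf X$ with its vector of values at them.

**Lemma 1.** *Assume (H), and let $1\le d\le L$. There is a $d$-dimensional subspace $V\subset\mathbb R^L$, containing the constants and determined by $\xi^{1:L}$, $\pi$ and $Y_{t:t+\ell-1}$, with the following property. For every positive measurable $\varphi$ with $\operatorname{rat}(\varphi)<\infty$, the vector $\phi:=Q_{t,t+\ell}\varphi/\psi_t$ satisfies*
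$$
\min_{v\in V}\pi[(\phi-v)^2]\le\frac{\operatorname{rat}(\varphi)}4\Big(\frac\kappa d\Big)^\ell\pi(\phi)^2 .
$$

*Proof.* For $t\le s<t+\ell$, define the Markov kernel
$$
P_s(x,dx'):=\frac{m(x,x')\,Q_{s+1,t+\ell}1(x')\,\nu(dx')}{c_s(x)},\qquad c_s:=fQ_{s+1,t+\ell}1 .
$$
Then $P_s\varphi=Q_s(\varphi\, Q_{s+1,t+\ell}1)/Q_{s,t+\ell}1$, so the product telescopes to $P_t\cdots P_{t+\ell-1}\varphi=\phi$. Put $\pi_t:=\pi$ and $\pi_{s+1}:=\pi_sP_s$. The density of $P_s(x,\cdot)$ with respect to $\pi_{s+1}$ is
$$
k_s(x,x')=\frac{m(x,x')/c_s(x)}{\int\pi_s(dz)\,m(z,x')/c_s(z)}\le\kappa\,\frac{1/c_s(x)}{\pi_s(1/c_s)} .
$$
The right-hand side does not depend on $x'$, and therefore
$$
\iint k_s^2\,d\pi_s\,d\pi_{s+1}=\int\pi_s(dx)\int P_s(x,dx')\,k_s(x,x')\le\kappa .
$$
Let $T_s$ be the restriction of $P_s:L^2(\pi_{s+1})\to L^2(\pi_s)$ to centered functions. It maps into centered functions, and its squared Hilbert–Schmidt norm is at most $\kappa$.

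Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Horn's inequality [13] states that $\prod_{i\le d}\sigma_i(AB)\le\prod_{i\le d}\sigma_i(A)\sigma_i(B)$ for compact operators. Apply it to $T:=T_t\cdots T_{t+\ell-1}$, and use the arithmetic–geometric mean inequality for each factor:
$$
\sigma_d(T)^{2d}\le\prod_{i\le d}\sigma_i(T)^2\le\prod_{s=t}^{t+\ell-1}\prod_{i\le d}\sigma_i(T_s)^2\le(\kappa/d)^{d\ell}.
$$

Let $V$ be spanned by the constants and $d-1$ leading eigenvectors of $TT^*$ among the centered vectors. We have $\pi(\phi)=\pi_{t+\ell}(\varphi)$ and $\phi-\pi(\phi)=T(\varphi-\pi_{t+\ell}(\varphi))$. The squared distance from $\phi$ to $V$ is thus at most $\sigma_d(T)^2\operatorname{Var}_{\pi_{t+\ell}}(\varphi)$. Now apply (2.1). $\square$

The singular values of $T$ are the canonical correlations between $X_t$ and $X_{t+\ell}$ given the window of observations. A forgetting rate, such as $\rho$ in (1.1), reflects the largest of them. Lemma 1 uses the $d$th.

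## 3. Balanced particle algorithms

To exploit Lemma 1, we need an unbiased sample of size $O(d)$ that is exact on $V$ and has Monte Carlo variance in the remaining directions.

**Lemma 2.** *Let $\pi\in\mathbb R^L$ be a probability vector with $\max_i\pi_i\le1/d$. Let $V\subset\mathbb R^L$ be a $d$-dimensional subspace containing the constants. There is a random probability vector $\widehat\pi$, with at most $3d-2$ nonzero entries, such that $\mathsf E[\widehat\pi]=\pi$ and*
$$
\operatorname{Var}[\widehat\pi(\phi)]\le\frac2d\min_{v\in V}\pi[(\phi-v)^2]\qquad\text{for all }\phi\in\mathbb R^L .
$$

This is a variance form of Bansal's sub-isotropic rounding [3], which builds on [4] and is related to the cube method of survey sampling [6]. We claim no novelty for it, and give a proof to fix the constants. Reducing a large sample while preserving chosen integrals is also the principle of recombination [17].

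---

**Algorithm 1** (balanced particle filter). Set $d:=\lceil N/3\rceil$ and $r:=\beta\kappa^2$, and fix an integer $L\ge rd$. For $t\ge0$:

1. If $t=0$, draw $\xi^1,\ldots,\xi^L$ independently from $\mu_0$ and set $p_0:=1$. Otherwise draw them independently from $\nu$ and set $p_t(x):=\gamma_{t-1}(G_{t-1}\,m(\cdot,x))$.
2. Set $C_t:=L^{-1}\sum_ip_t(\xi^i)\psi_t(\xi^i)$ and $\pi_i:=p_t(\xi^i)\psi_t(\xi^i)/(LC_t)$.
3. Take $V$ from Lemma 1 and draw $\widehat\pi$ as in Lemma 2.
4. Set $\gamma_t:=C_t\sum_i\widehat\pi_i\,\delta_{\xi^i}/\psi_t(\xi^i)$, and report $\widehat Z_{t+\ell}=C_t$.

---

Since $\operatorname{rat}(p_t\psi_t)\le r$, we have $\pi_i\le r/L\le1/d$, so step 3 is well defined. The measure $\gamma_t$ has at most $3d-2\le N$ atoms.

**Theorem 1.** *Assume (H), and take $L=\lceil rd^{\ell+1}\rceil$. Then Algorithm 1 belongs to $\mathbb A_{N,\ell}$ and has nonnegative weights. For every $\omega$ and every $n\ge\ell$,*
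$$
\mathcal V_n^\omega\le\big[1+\beta(3\kappa/N)^{\ell+1}\big]^n .
$$

In particular, $N\ge3\kappa(\beta n)^{1/(\ell+1)}$ particles give $\mathcal V_n^\omega\le e$. No stationarity of the observations is needed.

## 4. Lower bounds

### 4.1. A family of Hadamard models

Let $\lambda=(\lambda_k)_{k\ge1}$ be a probability vector. For each $k$ with $\lambda_k>0$, take a set $\mathsf U_k$ of $2^k$ sites and give each site $u\in\mathsf U_k$ the mass $\nu_u:=\lambda_k2^{-k}$. Let $\mathsf U$ be the disjoint union of these sets. Let $H$ be the block-diagonal matrix whose block on $\mathsf U_k$ is a Hadamard matrix, that is, a matrix with entries $\pm1$ and orthogonal rows.

A state is a triple $x=(a,u,b)\in\{\pm1\}\times\mathsf U\times\{\pm1\}$. Set
$$
\mu_0(x)=\nu(x):=\nu_u/4,\qquad m(x,x'):=1+\tfrac12\,b\,H_{uu'}\,a' .
$$
An observation is a pair $y=(\tau,v)$, consisting of a *type* $\tau\in\{\mathtt S,\mathtt R,\mathtt E\}$ (start, relay, end) and a sign vector $v\in\{\pm1\}^{\mathsf U}$. With respect to the uniform product measure, its density is
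$$
g(x,y):=1+\tfrac12v(u)\times\begin{cases}b,&\tau=\mathtt S,\\ ab,&\tau=\mathtt R,\\ a,&\tau=\mathtt E.\end{cases}
$$

Call this model $\mathcal H(\lambda)$. Both $m$ and $g$ take values in $[1/2,3/2]$, so (H) holds with $\beta=\kappa=3$, as does (H2) of [20]. Also $\nu f=\nu$. Let $\mathbb P$ be the stationary, ergodic law of the observations $Y_t=(\tau_t,v_t)$, and let $\mathbb E$ denote expectation under it. The types are independent and uniform under $\mathbb P$.

The likelihood can be written explicitly. Define
$$
(Jz)(u):=\tfrac14\sum_{u'}H_{uu'}\nu_{u'}z(u'),\qquad \theta_k:=\tfrac14\lambda_k2^{-k/2}.
$$
On $\mathsf U_k$, the operator $J$ is $\theta_k$ times an orthogonal matrix. For $j\ge1$, call the interval $[t,t+j]$ a *word of span $j$* if its types are $\mathtt S$, then $j-1$ copies of $\mathtt R$, then $\mathtt E$. Distinct words are disjoint. For such a word, with $D_s:=\operatorname{diag}(v_s)$, put
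$$
A_t:=JD_{t+1}J\cdots D_{t+j-1}J,\qquad F_t:=1+\tfrac12\sum_u\nu_u\,v_t(u)\,(A_tv_{t+j})(u).
$$
On $\mathsf U_k$, the operator $A_t$ is $\theta_k^j$ times an orthogonal matrix.

**Lemma 3.** *In $\mathcal H(\lambda)$, $Z_n$ is the product of the $F_t$ over the words contained in $[0,n-1]$, and $|F_t-1|\le1/8$. For each such word $[t,t+j]$ there is a number $c>0$, not depending on $x$, such that*
$$
Q_{t,n}1(x)=c\,G_t(x)\{1+b\,(A_tv_{t+j})(u)\},\qquad fQ_{t,n}1=cF_t . \tag{4.1}
$$

For a single Walsh–Hadamard block, $F_t-1$ is a multiple of the $(j+1)$-fold forrelation of $v_t,\ldots,v_{t+j}$, a quantity from quantum query complexity [1]. We use only its form. A word of span $\ell$ is too long by one observation to fit in the window, and orthogonality makes every direction in $v_t$ equally relevant to its unseen end.

### 4.2. Particle algorithms

**Theorem 2.** *Let $k:=\lceil\log_2(2N)\rceil$, suppose that $\lambda_k>0$, and put*
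$$
\epsilon:=\frac1{18}\Big(\frac{\lambda_k^2}{192N}\Big)^{\ell+1}.
$$
*In the model $\mathcal H(\lambda)$, every member of $\mathbb A_{N,\ell}$ satisfies*
$$
\liminf_{n\to\infty}\frac1n\log\mathcal V_n^\omega\ge\epsilon\quad\mathbb P\text{-a.s.},\qquad\text{and}\qquad \mathbb E[\log\mathcal V_n^\omega]\ge(n-\ell-1)\epsilon\quad\text{for }n>\ell .
$$

For an HMM whose observations are drawn from the model itself, let $\Upsilon^\star_{N,\ell}$ be the infimum over $\mathbb A_{N,\ell}$ of $\operatorname{ess\,sup}_\omega\limsup_nn^{-1}\log\mathcal V_n^\omega$. Apply Theorems 1 and 2, first with $\lambda_k=1$ and then with $\lambda_j=1/(j(j+1))$ for all $j$.

**Corollary 1.** *(1) Taking the supremum over all HMMs that satisfy (H) with $\beta=\kappa=3$,*
$$
\frac1{18}\Big(\frac1{192N}\Big)^{\ell+1}\le\sup\Upsilon^\star_{N,\ell}\le3\Big(\frac9N\Big)^{\ell+1}\qquad\text{for all }N,\ell\ge1 .
$$
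*The lower bound is witnessed by a model with fewer than $16N$ states.*

*(2) There is a single such HMM for which $\Upsilon^\star_{N,\ell}\ge\frac1{18}\{192N\log_2^4(8N)\}^{-\ell-1}$ for all $N,\ell\ge1$. In this model,*
$$
\lim_{N\to\infty}\frac{\log\Upsilon^\star_{N,\ell}}{\log N}=-(\ell+1)\qquad\text{for every }\ell\ge1 .
$$

A lower bound for particle methods without look-ahead, in a different sampling problem, is given in [10].

### 4.3. Procedures with bounded memory

Fix $n\ge\ell$ and $M\ge1$. An *$M$-bit procedure with window $\ell$* has a register $S_t\in\{0,1\}^M$, with $S_{-1}$ fixed, and a random seed $U$ independent of the observations. At step $t=0,\ldots,n-\ell$, it applies an arbitrary measurable map, which may depend on $t$, $n$ and the model:
$$
(S_{t-1},\,Y_{t:t+\ell-1},\,U)\longmapsto(S_t,\,\Delta_t)\in\{0,1\}^M\times\mathbb R .
$$
Its estimate of $\log Z_n$ is $\Lambda_n:=\sum_t\Delta_t$. Neither the seed nor work within a step is charged to memory. No unbiasedness is required.

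**Theorem 3.** *(1) Let $k:=\lceil\log_2(2M)\rceil$ and $\lambda_k=1$. In the model $\mathcal H(\lambda)$, every $M$-bit procedure with window $\ell$ satisfies*
$$
\mathbb E\,\mathsf E^\omega[(\Lambda_n-\log Z_n)^2]\ge\frac{n-\ell}2\Big(\frac1{192M}\Big)^{\ell+1}.
$$

*(2) Assume (H), and let $n\ge\max(\ell,2)$. There is an $M$-bit procedure with window $\ell$ and*
$$
M\le C\,n^{1/(\ell+1)}\log n,
$$
*where $C$ depends only on $\beta$ and $\kappa$, such that for every $\omega$,*
$$
\mathsf E^\omega[e^{\Lambda_n}]=Z_n\qquad\text{and}\qquad\mathsf E^\omega[(\Lambda_n-\log Z_n)^2]\le1 .
$$

By part (1), mean square error at most one in all models with $\beta=\kappa=3$ requires $M\ge\frac1{192}\{(n-\ell)/2\}^{1/(\ell+1)}$. The two parts therefore match up to a factor of order $\log n$ when $n\ge2\ell$. For $\ell=1$, where each observation is read once, the answer is $\sqrt n$ bits up to that factor.

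The proof of part (1) uses a standard entropy bound, in the spirit of communication lower bounds for estimating correlations [12]. Memory requirements for prediction in a fixed finite HMM, which is a different task, are studied in [7].

## 5. Discussion

### 5.1. Comparison with twisting

The exponent of $N$ in (1.1) cannot be raised by using a better approximation to the optimal twisting function. By Theorem 2 of [20], the limiting variance of the twisted estimate on the $\sqrt N$ scale is a sum of nonnegative terms. The term for time $t\ge1$ vanishes only if the twisting function is almost everywhere proportional to $Q_{t,n}1$. Twisting prepares for one guess at that function, whereas Algorithm 1 prepares for a $d$-dimensional space of guesses.

The other feature of (1.1), geometric decay in $\ell$, is unavoidable in general. For fixed $N$, Theorem 2 gives a finite, correctly specified model in which no member of $\mathbb A_{N,\ell}$ achieves faster than geometric decay.

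### 5.2. Computational cost

The function $\psi_t$ in (1.1) is already an idealization. Algorithm 1 needs more: the $L\times L$ matrix $TT^*$, its leading eigenvectors, and the rounding of Lemma 2. With $L$ of order $N^{\ell+1}$, we claim no improvement in variance per unit of computing time. The theorems determine how many particles, or how many bits, must pass from one step to the next.

### 5.3. Generalizations and extensions

The proof of Theorem 1 uses only the ratio bounds in (H). It is unchanged if the density $m$ of the transition from time $t$ depends on $t$ and $Y_t$. We do not know whether the logarithm in Theorem 3 can be removed. Nor do we know in which structured models the rate (1.2) can be attained at a cost per step close to $N$.

## Supplement: proofs

### A.1. Proof of Lemma 2

We run a martingale in $[0,1]^L$ from $x=d\pi$. Let $I$ be the set of coordinates of the current point $x$ lying in $(0,1)$, and stop when $|I|<2d$. Before stopping, let $V_I$ be the space of vectors supported on $I$ and orthogonal to $V$ in the Euclidean inner product. Then $\dim V_I\ge|I|-d\ge|I|/2$.

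*Choice of covariance.* We claim that there is a positive semidefinite $I\times I$ matrix $\Sigma$, with trace one and range in $V_I$, such that
$$
\Sigma\preceq2\operatorname{diag}\Sigma. \tag{A.1}
$$
By the minimax theorem and continuity, it suffices to find, for each positive definite $B$, a nonzero positive semidefinite $\Sigma$ with range in $V_I$ such that $\operatorname{tr}[B(2\operatorname{diag}\Sigma-\Sigma)]\ge0$.

Put $D:=\operatorname{diag}B$. Choose a basis $(e_j)$ of $V_I$ that is orthonormal for the inner product defined by $D$, and set $\Sigma:=\sum_je_je_j^{\mathsf T}$. Then $D^{1/2}\Sigma D^{1/2}$ is an orthogonal projection of rank $\dim V_I$. Consequently
$$
\operatorname{tr}(B\operatorname{diag}\Sigma)=\operatorname{tr}(D\Sigma)=\dim V_I,\qquad \operatorname{tr}(B\Sigma)\le\operatorname{tr}(BD^{-1})=|I|\le2\dim V_I .
$$
This proves the claim.

*The step.* Write a solution of (A.1) as $\Sigma=\sum_je_je_j^{\mathsf T}$, with nonzero $e_j\in V_I$. Let $a_j^\pm>0$ be the largest numbers for which $x\pm a_j^\pm e_j\in[0,1]^L$. Move to $x\pm a_j^\pm e_j$ with probability proportional to $1/\{a_j^\pm(a_j^++a_j^-)\}$. The step has mean zero and covariance proportional to $\Sigma$, and it removes at least one coordinate from $I$. The process therefore stops within $L$ steps, at a point $x^*$.

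*Conclusion.* We have $\mathsf E[x^*]=d\pi$ and $x^*-d\pi\perp V$. In particular, $\sum_ix_i^*=d$. If $x^*$ has no fractional coordinate, it has $d$ nonzero ones. Otherwise it has at most $2d-1$ fractional coordinates and at most $d-1$ equal to one. Either way, its support has size at most $3d-2$.

Summing (A.1) over the martingale increments, and using $\operatorname{Var}(x_i^*)\le\mathsf E[x_i^*]$, gives
$$
\operatorname{Cov}(x^*)\preceq2\operatorname{diag}\operatorname{Cov}(x^*)\preceq2d\operatorname{diag}(\pi).
$$
Set $\widehat\pi:=x^*/d$. For $v\in V$, the quantity $\widehat\pi(v)$ is not random. Hence
$$
\operatorname{Var}[\widehat\pi(\phi)]=\operatorname{Var}[\widehat\pi(\phi-v)]\le\frac2d\,\pi[(\phi-v)^2].\qquad\square
$$

The choices made here, and the choice of eigenvectors in Lemma 1, are from finite-dimensional semialgebraic sets. They can therefore be made as Borel functions of the inputs.

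### A.2. Proof of Theorem 1

Let $\mu$ denote $\gamma_{t-1}Q_{t-1}$ if $t\ge1$, and $\mu_0$ if $t=0$. Then $p_t$ is the density of $\mu$ with respect to the law of a candidate $\xi^i$, and $\operatorname{rat}(p_t)\le\kappa$. Put $\gamma_t':=L^{-1}\sum_ip_t(\xi^i)\delta_{\xi^i}$.

Given the past, $\gamma_t'$ has mean $\mu$. Given also the candidates, $\gamma_t$ has mean $\gamma_t'$. This proves (2.3). For fixed $\omega$ and $t$, the weights are nonnegative and bounded. Step $t$ uses no observation beyond $Y_{t+\ell-1}$.

Fix $n$ and $t\le n-\ell$. Put $h:=Q_{t,n}1$ and $\phi:=h/\psi_t$. The martingale (2.4) satisfies $W_t/W_{t-1}=R_t'R_t''$, where
$$
R_t':=\frac{\gamma_t'(h)}{\mu(h)},\qquad R_t'':=\frac{\gamma_t(h)}{\gamma_t'(h)}=\frac{\widehat\pi(\phi)}{\pi(\phi)} .
$$
Each factor has mean one given everything drawn before it. By (2.2), $\operatorname{rat}(p_th)\le r$, so (2.1) bounds the conditional variance of $R_t'$. For $R_t''$, apply Lemma 2 and then Lemma 1 with $\varphi=Q_{t+\ell,n}1$. With $\delta:=\beta(\kappa/d)^{\ell+1}$, the conditional variances satisfy
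$$
\operatorname{Var}(R_t')\le\frac r{4L},\qquad \operatorname{Var}(R_t'')\le\frac2d\cdot\frac{\beta\kappa}4\Big(\frac\kappa d\Big)^\ell=\frac\delta2. \tag{A.2}
$$

For the stated $L$, we have $r/(4L)\le d^{-\ell-1}/4\le\min(1,\delta)/4$. It follows that $(1+r/(4L))(1+\delta/2)\le1+\delta$. Successive conditioning now gives $\mathcal V_n^\omega\le(1+\delta)^{n-\ell+1}$. Since $\ell\ge1$ and $d\ge N/3$, the theorem follows. $\square$

### A.3. Proof of Lemma 3

For a number $c$ and a bounded vector $z$, write $[c,z]$ for the function $x\mapsto c+b\,z(u)$. For bounded $\varphi$, let $\bar\varphi(u)$ be the coefficient of $a$ when $\varphi(\cdot,u,\cdot)$ is expanded in the basis $1,a,b,ab$. The definition of $m$ gives $f\varphi=[\nu(\varphi),2J\bar\varphi]$. Multiplying out $G_s[c,z]$, we obtain
$$
f(G_s[c,z])=\begin{cases}\big[c+\tfrac12\sum_u\nu_uv_s(u)z(u),\ 0\big],&\tau_s=\mathtt S,\\ [c,\ JD_sz],&\tau_s=\mathtt R,\\ [c,\ cJv_s],&\tau_s=\mathtt E.\end{cases} \tag{A.3}
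$$

Write $fQ_{s,n}1=[c_s,z_s]$, and apply (A.3) backwards from $[c_n,z_n]=[1,0]$. The vector $z_{t+1}$ is zero unless the types from time $t+1$ onwards consist of $j-1$ copies of $\mathtt R$ followed by $\mathtt E$, for some $j\ge1$ with $t+j<n$. In that case, $z_{t+1}=c_{t+1}A_tv_{t+j}$.

Hence $c_t=c_{t+1}F_t$ if a word contained in $[0,n-1]$ starts at $t$, and $c_t=c_{t+1}$ otherwise. Since $\nu f=\nu$, we have $Z_n=c_0$, which proves the product formula. Equation (4.1) holds with $c=c_{t+1}$. Finally, $\|Jz\|_\infty\le\|z\|_\infty/4$ gives $|F_t-1|\le4^{-j}/2\le1/8$. $\square$

### A.4. Proof of Theorem 2

Put $K:=2^k$ and $\theta:=\theta_k$, so that $2N\le K<4N$ and $\theta^2=\lambda_k^2/(16K)$. For $t\ge1$, let $\mathcal A_t$ be the event that $\tau_{t:t+\ell-1}$ consists of $\mathtt S$ followed by $\ell-1$ copies of $\mathtt R$. On this event, define $A_t$ as for a word of span $\ell$, and set
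$$
\Gamma:=\gamma_{t-1}(G_{t-1}),\qquad \alpha:=\gamma_t(G_t)-\Gamma,\qquad \varepsilon(u):=\gamma_t(G_t\,b\,\mathbf 1_u)-\tfrac12\Gamma\nu_uv_t(u).
$$
Here $b\,\mathbf 1_u$ is the function equal to the last sign of the state at site $u$, and zero at other sites. These quantities depend on the observations only through $Y_{0:t+\ell-1}$. The same is true of the function
$$
q_t(v):=\frac{\mathsf E^\omega[(\alpha+\langle\varepsilon,A_tv\rangle)^2]}{\mathsf E^\omega[\Gamma^2]},\qquad v\in\{\pm1\}^{\mathsf U},
$$
where $\langle\cdot,\cdot\rangle$ is the unweighted sum over sites. The denominator is positive because $\mathsf E^\omega[\Gamma]=Z_t$.

*Step 1: the growth caused by a word.* Suppose that $[t,t+\ell]$ is a word and $t+\ell<n$. By (4.1),
$$
Z_nW_{t-1}=cF_t\Gamma,\qquad Z_n(W_t-W_{t-1})=c\,(\alpha+\langle\varepsilon,A_tv_{t+\ell}\rangle).
$$
Martingale increments are orthogonal, and $F_t\le9/8$, so
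$$
\frac{\mathsf E^\omega[W_t^2]}{\mathsf E^\omega[W_{t-1}^2]}=1+\frac{q_t(v_{t+\ell})}{F_t^2}\ge1+\frac{64}{81}\,q_t(v_{t+\ell}). \tag{A.4}
$$
At every other time, the ratio on the left is at least one.

*Step 2: the size of $q_t$.* At least $K-N\ge K/2$ sites of $\mathsf U_k$ carry no atom of $\gamma_t$. At each of them, $|\varepsilon(u)|=|\Gamma|\lambda_k/(2K)$. Since $A_t$ is block-diagonal, and is $\theta^\ell$ times an orthogonal matrix on $\mathsf U_k$,
$$
\|A_t^{\mathsf T}\varepsilon\|_2^2\ge\theta^{2\ell}\,\frac K2\,\frac{\lambda_k^2\Gamma^2}{4K^2}=2\theta^{2\ell+2}\Gamma^2 .
$$
The mean of $q_t$ under uniform $v$ is therefore
$$
\bar q=\frac{\mathsf E^\omega[\alpha^2+\|A_t^{\mathsf T}\varepsilon\|_2^2]}{\mathsf E^\omega[\Gamma^2]}\ge2\theta^{2\ell+2}.
$$
It is finite because the weights are square-integrable.

The fourth moment of an affine function of independent uniform signs is at most three times its squared second moment. By Minkowski's inequality, the mean of $q_t^2$ is then at most $3\bar q^2$. The Paley–Zygmund inequality shows that $q_t(v)\ge\bar q/2\ge\theta^{2\ell+2}$ with uniform probability at least $1/12$.

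*Step 3: counting.* Let $\mathcal B_t$ be the event that $[t,t+\ell]$ is a word and $q_t(v_{t+\ell})\ge\theta^{2\ell+2}$. It depends only on $Y_{0:t+\ell}$, and not on $n$. By Lemma 3, the conditional density of $Y_s$ given $Y_{0:s-1}$ is $Z_{s+1}/Z_s\ge7/8$. Hence
$$
\mathbb P(\mathcal B_t\mid Y_{0:t+\ell-1})\ge\frac78\cdot\frac13\cdot\frac1{12}\,\mathbf 1_{\mathcal A_t}.
$$
The events $\mathcal A_t$ have probability $3^{-\ell}$, and this is almost surely their limiting frequency. Thus $\mathbb P(\mathcal B_t)\ge\frac7{96}3^{-\ell-1}$. By the strong law for bounded martingale differences, the lower limiting frequency of the $\mathcal B_t$ almost surely obeys the same bound.

From (A.4),
$$
\log\mathcal V_n^\omega\ge\log\Big(1+\frac{64}{81}\theta^{2\ell+2}\Big)\sum_{t=1}^{n-\ell-1}\mathbf 1_{\mathcal B_t}.
$$
Since $\theta^{2\ell+2}\le2^{-10}$, the logarithm is at least $0.999\cdot\frac{64}{81}\theta^{2\ell+2}$. Finally, $0.999\cdot\frac{64}{81}\cdot\frac7{96}>\frac1{18}$ and $\theta^2/3\ge\lambda_k^2/(192N)$. Both assertions follow. $\square$

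### A.5. Proof of Theorem 3

*Part (1).* Put $K:=2^k$ and $\theta:=1/(4\sqrt K)$, so that $2M\le K<4M$. Condition on $U$, on all the types, and on all the sign vectors except the first and last of each word of span $\ell$ in $[0,n-1]$. By Lemma 3, the remaining pairs $(v_t,v_{t+\ell})$ are independent. Each has density
$$
F(v,v')=1+X,\qquad X:=\frac{\theta^\ell}{2K}\langle v,Ov'\rangle,
$$
with respect to the uniform law. Here $O$ is an orthogonal matrix fixed by the conditioning.

Reveal the pairs in chronological order. The conditional second moment of $\Lambda_n-\log Z_n$ is at least the sum of the second moments of the resulting martingale differences.

Consider the difference belonging to the word $[t,t+\ell]$, with all earlier pairs fixed, and write $(v,v')$ for its pair. Steps $0,\ldots,t$ read neither $v'$ nor any later pair. Subsequent steps depend on $v$ only through $S:=S_t$, which is a function of $v$ taking at most $2^M$ values. The difference therefore has the form
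$$
D=D_1(v)+D_2(S,v')-\log F(v,v').
$$

We bound $D$ from below under the uniform law of $(v,v')$. Write $\mathsf E$ and $\|\cdot\|$ for expectation and $L^2$ norm under that law. Let $\bar v:=\mathsf E[v\mid S]$. The coordinates of $v$ are independent, so the chain rule for mutual information and Pinsker's inequality give
$$
M\log2\ge I(v;S)\ge\sum_uI(v(u);S)\ge\tfrac12\,\mathsf E\sum_u\bar v(u)^2 .
$$
Define the test function $\Xi:=\langle v-\bar v,Ov'\rangle$. It is orthogonal to $D_1(v)$ because $v'$ is centered. It is orthogonal to $D_2(S,v')$ because $v-\bar v$ is centered given $S$. Moreover,
$$
\|\Xi\|^2=K-\mathsf E\sum_u\bar v(u)^2\ge(1-\log2)K\ge(0.55)^2K,
$$
$$
\mathsf E[\Xi X]=\frac{\theta^\ell}{2K}\|\Xi\|^2,\qquad \|X\|=\frac{\theta^\ell}{2\sqrt K}=2\theta^{\ell+1}.
$$
Since $|X|\le1/8$, we have $|\log F-X|\le X^2\le|X|/8$. By the Cauchy–Schwarz inequality,
$$
\|D\|\ge\frac{|\mathsf E[\Xi\log F]|}{\|\Xi\|}\ge\frac{\theta^\ell}{2K}\|\Xi\|-\frac18\|X\|\ge0.85\,\theta^{\ell+1}.
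$$

Under the true law, whose density is at least $7/8$, the second moment of $D$ is thus at least $\theta^{2\ell+2}/2$. The expected number of words of span $\ell$ in $[0,n-1]$ is $(n-\ell)3^{-\ell-1}$. Since $\theta^2/3\ge1/(192M)$, part (1) follows.

*Part (2).* Run Algorithm 1 with $N=3d-2$, where
$$
d:=\big\lceil\kappa(4r\beta n)^{1/(\ell+1)}\big\rceil,\qquad L:=\big\lceil\max(4r^2n,\ rd)\big\rceil .
$$
Make one change: before step 4, replace $\widehat\pi$ by the empirical distribution $\check\pi$ of $L$ independent draws from it. Then $\check\pi$ is described by at most $N$ labels and $N$ counts, so it fits in
$$
M=2N\lceil\log_2(L+1)\rceil\le C\,n^{1/(\ell+1)}\log n
$$
bits. Store it in the register. The law of the candidates does not depend on the observations, so the candidates for all steps can be included in the seed $U$.

For $t\ge1$, we have $\psi_{t-1}=G_{t-1}\,fQ_{t,t+\ell-1}1$. Writing $\xi^i$ and $\check\pi$ for the quantities from step $t-1$,
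$$
\frac{p_t(x)}{C_{t-1}}=\sum_i\check\pi_i\,\frac{m(\xi^i,x)}{fQ_{t,t+\ell-1}1(\xi^i)} .
$$
The right-hand side does not involve $Y_{t-1}$. Hence the new register and $\Delta_t:=\log(C_t/C_{t-1})$, with $C_{-1}:=1$, are functions of the old register, the current window and the seed. This defines an $M$-bit procedure with $\Lambda_n=\log\widehat Z_n$. The change preserves (2.3), so $\mathsf E^\omega[e^{\Lambda_n}]=Z_n$.

In the notation of Section A.2, $W_t/W_{t-1}$ now has a third factor, $\check\pi(\phi)/\widehat\pi(\phi)$. Because $\phi$ is a Markov kernel applied to $Q_{t+\ell,n}1$, we have $\operatorname{rat}(\phi)\le\beta\kappa\le r$. The third factor thus has conditional mean one and conditional variance at most $r/(4L)$.

Altogether, $\widehat Z_n/Z_n$ is a product of factors $R\ge1/r$, each of conditional mean one. By (A.2) and the choice of $d$ and $L$, their conditional variances sum to at most
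$$
s:=n\Big(\frac r{2L}+\frac\delta2\Big)\le\frac1{4r}.
$$
Both $(\log R)^2$ and $R-1-\log R$ lie between $0$ and $(R-1)^2/R\le r(R-1)^2$. In the Doob decomposition of $\sum\log R$, the martingale part therefore has second moment at most $rs$. The predictable part is at most $rs$ in absolute value. We conclude that
$$
\mathsf E^\omega[(\Lambda_n-\log Z_n)^2]^{1/2}\le\sqrt{rs}+rs\le\tfrac34 .\qquad\square
$$
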